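\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\vol}{vol}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

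\begin{document}

\title{Identifiability of Nondegenerate Sampled Costs\\ from Optimal Transport Plans Alone:\\ Exponential Accuracy and Estimation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse optimal transport (OT) seeks the cost behind observed matchings. On a finite space, the unregularized plans of a generic cost impose only inequalities on it, and these never determine it exactly. We find how much they do determine when $c_{i,j}=h(x_i,y_j)$ is an $N\times N$ matrix sampled from an unknown $C^2$ function at unobserved independent points, with densities bounded above and below on bounded domains. Suppose that the mixed Hessian of $h$ is invertible and the dimension is at least two. With high probability, every matrix consistent with the plans of $c$ then equals a nonnegative multiple of $c$, up to additive shifts and a relative error $e^{-\Omega(N)}$, on all entries whose points stay away from the boundary. If only marginals with at most $k\ge4$ atoms are used, the worst error is $\exp(-\Theta(k\log(eN/k)))$. No structure is imposed on the competing matrix. In dimension one the error does not tend to zero. If the mixed Hessian only has rank at least two, a linear program recovers the same entries from the exact solutions of $K=N^{2+\zeta}$ random $4\times4$ assignment problems, $0<\zeta\le1$, with uniform error $N^{2+o(1)}/K$. This exponent is optimal.
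\end{abstract}

\section{Introduction}

It is usually easier to record who is matched with whom than to record why. Data on jobs, marriages or housing list the pairs that formed, while surpluses and transfers are often hidden. An efficient matching solves an optimal transport (OT) problem \cite{Galichon}, and one would like to read the preferences of the agents off the matches.

On finite spaces, the OT problem for a cost matrix $c\in\R^{N\times N}$ and probability vectors $\mu,\nu$ is the linear program
\begin{equation}\label{eq:OT}
\min_{\pi\in\Pi(\mu,\nu)}\langle c,\pi\rangle,
\end{equation}
where $\Pi(\mu,\nu)$ consists of the nonnegative matrices with row sums $\mu$ and column sums $\nu$. Its minimizers are the \emph{OT plans}. Inverse OT \cite{SW} asks for $c$ given the plans. The plans do not change if $c$ is multiplied by a positive number or if a \emph{shift} $a\oplus b\defeq[a_i+b_j]_{i,j}$ is added. Hence $c$ can at best be recovered up to these operations.

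Gonz\'alez-Sanz, Groppe and Munk \cite{GGM} studied identifiability on finite spaces for the various combinations of observed plans, potentials and total costs. Their criterion for plans alone \cite[Section~2.4]{GGM} counts the linear equations that come from ties between optimal plans. A generic cost has no ties, so for such a cost the criterion gives no restriction. Indeed, a unique optimal plan stays optimal under all small perturbations of the cost, see also \cite[Proposition~5.4]{PPT}. What remains is a system of inequalities, which confines the cost to a polyhedral cone. This cone is known explicitly for one plan \cite{TLVS}, and it is pointed out in \cite{GGM} that the description does not readily extend to several. The question left open is how narrow the cone is. It need not be narrow at all, since all Monge matrices have the monotone plans in common \cite{Hoffman}.

The positive results that we know of change the model or restrict the competing costs. With entropic regularization the plan depends smoothly on the cost, and there is a developed estimation theory \cite{DGS,APP}. For continuous marginals, identifiability has been proved within convex or concave translation-invariant costs when potentials or total costs are also seen \cite{GGM0}, within squared Riemannian distances from the optimal maps \cite{ZZ}, and within bilinear costs from one plan satisfying a spanning condition \cite{PPT}. Online inverse optimization yields costs that lead to good decisions, without asserting that they are close to the true one \cite{BMPS}. Finally, the cones that arise when all plans are seen are the secondary cones of a product of two simplices, whose number is studied in \cite{Santos,GP}. We are not aware of an earlier bound on their width for the costs considered here.

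We show that the cone is exponentially narrow for costs generated by multidimensional characteristics. Our model is
\begin{equation}\label{eq:model}
c_{i,j}=h(x_i,y_j),\qquad i,j\in[N]\defeq\{1,\dots,N\},
\end{equation}
with independent random points $x_i\in X$ and $y_j\in Y$. The observer knows neither $h$ nor the points, and \emph{every} real $N\times N$ matrix is admitted as a competitor.

The observations are as follows. A \emph{market} of size $k$ is a pair $(I,J)$ of $k$-element subsets of $[N]$. For each market in a family $\cM$ we see the $c$-optimal assignment $I\to J$, that is, the OT plan between the uniform distributions on $I$ and $J$. A matrix $c'$ is \emph{consistent} if all these assignments are $c'$-optimal. We denote the cone of consistent matrices by $\cC(\cM)$ and the family of all markets of size at most $k$ by $\cM_k$. By cyclical monotonicity, a plan is optimal if and only if every matching in its support is an optimal assignment of its own market. Observing $\cM_k$ is therefore equivalent to observing the plans for all marginals with at most $k$ atoms, and $\cM_N$ carries all the information that plans can give.

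\subsection{Summary of main results}

The \emph{error} of $\cM$ is the infimum of all $\eps$ such that each consistent matrix is within $\lambda\eps$ of $\lambda c$ for some $\lambda\ge0$. The distance is uniform, modulo shifts, over the entries whose points lie in fixed but arbitrary compact subsets of $X$ and $Y$, see \eqref{eq:err}. Throughout, $h$ is $C^2$, the domains are bounded, and the densities are bounded above and below. The rates hold with probability tending to one.

\paragraph{All plans} If $X,Y\subset\R^d$ with $d\ge2$ and $\nabla^2_{xy}h$ is invertible, the error of $\cM_N$ is $e^{-\Theta(N)}$. This covers the squared Euclidean distance. Although the data are purely ordinal, they fix a number of digits of the cost that is linear in $N$.

\paragraph{Markets of limited size} Under the same assumption, the error of $\cM_k$ is
\[
\exp\bigl(-\Theta(k\log(eN/k))\bigr)\qquad\text{for all }4\le k\le N .
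\]
This is our main result, Theorem~\ref{thm:main}.

\paragraph{Random markets} Suppose only that $\nabla^2_{xy}h$ has rank at least two. Then $K=N^{2+\zeta}$ uniformly random markets of size four, $0<\zeta\le1$, have error $N^{2+o(1)}/K$, and a linear program attains it (Theorem~\ref{thm:random}). No family of $K$ markets of bounded size chosen independently of the points has a better exponent (Theorem~\ref{thm:lower}).

\paragraph{Rank one} Rank two cannot be replaced by rank one. In dimension one, and for bilinear costs of rank one, even the error of $\cM_N$ stays bounded away from zero (Example~\ref{ex:monge}).

\subsection{Organization of the Work}

Section~\ref{sec:prelim} fixes the assumptions and proves two lemmas that turn comparisons into numerical estimates. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:four} treats markets of size four, and Section~\ref{sec:large} proves the main theorem. Section~\ref{sec:stat} applies the results to estimation from random markets.

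\section{Main Results. Identifiability from Optimal Assignments}

\subsection{Notation and Preliminary Results}\label{sec:prelim}

Let $X\subset\R^d$ and $Y\subset\R^{d'}$ be bounded, open and connected, and let $h$ be $C^2$ on a neighborhood of $\overline X\times\overline Y$. The points $x_1,\dots,x_N$ and $y_1,\dots,y_N$ are two independent i.i.d.\ samples, whose densities on $X$ and $Y$ are bounded and bounded away from zero. The matrix $c$ is given by \eqref{eq:model}. We use one of two conditions on $\overline X\times\overline Y$:
\begin{description}
\item[(R)] $\nabla^2_{xy}h$ has rank at least two everywhere.
\item[(ND)] $d=d'\ge2$ and $\nabla^2_{xy}h$ is invertible everywhere.
\end{description}
Condition (ND) implies (R), which is in force except in Example~\ref{ex:monge}. The letters $C,\kappa,\theta$ denote positive constants that may change from line to line. They may depend on the model and on fixed subsets of $X\times Y$, but not on $N$, $k$, $K$ or a competing matrix. We write \emph{whp} for ``with probability tending to one as $N\to\infty$''. The cost of an assignment is the sum of its entries.

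A \emph{block} is a product $B=X_0\times Y_0$ of compact sets $X_0\subset X$, $Y_0\subset Y$ with nonempty interiors. An entry $(i,j)$ lies in a subset of $X\times Y$ if $(x_i,y_j)$ does, and a market lies in it if all its entries do. A \emph{cross difference} of a matrix $e$ is an expression $\Lambda(e)=e_{i,j}+e_{i',j'}-e_{i,j'}-e_{i',j}$. Let $\norm{e}_B$ be the largest modulus of a cross difference with entries in $B$. Up to a factor four, this is the uniform distance on $B$ from $e$ to the shifts. We define
\begin{equation}\label{eq:err}
\err_B(\cM)\defeq\inf\bigl\{\eps>0:\ \forall c'\in\cC(\cM)\ \exists\lambda\ge0:\ \norm{c'-\lambda c}_B\le\lambda\eps\bigr\}.
\end{equation}
The value $\lambda=0$ must be allowed because shifts are always consistent. It occurs only if $c'$ is a shift on $B$.

We say that $e$ is \emph{$(\lambda,\tau,s)$-close} on $O\subset X\times Y$ if there are vectors $a,b$ with $\abs{e_{i,j}-\lambda c_{i,j}-a_i-b_j}\le\tau$ for all but at most $s$ entries in $O$. The remaining entries are called exceptional.

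Since $\nabla^2_{xy}h\ne0$, the function $h$ has a nonzero cross difference in any fixed nonempty open set $O$. By continuity and the law of large numbers, whp $c$ has at least $\kappa N^4$ cross differences in $O$ of modulus at least $\kappa$. An entry occurs in at most $4N^2$ of them. Hence there is $\theta>0$ such that whp
\begin{equation}\label{eq:minor}
\text{any set of at most $\theta N^2$ entries is avoided by some $\Lambda$ in $O$ with $\abs{\Lambda(c)}\ge\theta$.}
\end{equation}
In particular, if $e$ is both $(\lambda,\tau,s)$-close and $(\lambda',\tau',s')$-close on $O$, and $s+s'\le\theta N^2$, then
\begin{equation}\label{eq:scale}
\abs{\lambda-\lambda'}\le C(\tau+\tau').
\end{equation}

We also use that a nondegenerate cost is locally almost bilinear, as in \cite{MPW}. If coordinates are chosen with $\nabla^2_{xy}h(0,0)=-\Id$, then as $r\to0$,
\begin{equation}\label{eq:blowup}
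h_r(u,w)\defeq r^{-2}\bigl[h(ru,rw)-h(ru,0)-h(0,rw)+h(0,0)\bigr]\longrightarrow-\langle u,w\rangle
\end{equation}
in $C^2$ on bounded sets.

Our upper bounds use markets in which only two assignments compete. The difference of their costs will be a sum of three terms that can be varied separately. One term, the \emph{probe}, contains the entry to be measured. The other two, the \emph{rulers}, take finely spaced values. The next lemma shows that the signs of such sums determine the probe values up to an affine map, even if some signs are wrong. It is a quantitative form of the cancellation argument of conjoint measurement \cite{LT}. The doubling step goes back to Hyers \cite{Hyers}, and the random offset is borrowed from linearity testing \cite{BLR}.

Let $S,R_1,R_2$ be finite sets and let $v,v'$ be real functions on their disjoint union. For a triple $T=(s,\alpha,\beta)\in S\times R_1\times R_2$ put $v(T)\defeq v(s)+v(\alpha)+v(\beta)$, and likewise for $v'$. Given $\gamma\ge0$, call $T$ \emph{violated} if $v(T)>0$ and $v'(T)<-\gamma$, or if $v(T)<0$ and $v'(T)>\gamma$.

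\begin{lemma}[Calibration]\label{lem:cal}
Let $0<4\delta\le\ell\le1/10$ and $m>0$. Suppose that $\abs v\le1/20$ on $S$ and that
\begin{enumerate}[(a)]
\item every point of $[0,\ell]$ is within $\delta$ of a difference $v(s)-v(\tilde s)$ with $s,\tilde s\in S$;
\item every half-open interval of length $\delta\ell/6$ in $[-1,1]$ contains the $v$-values of at least $m$ elements of $R_1$ and of at least $m$ elements of $R_2$;
\item every $s\in S$ belongs to at most $m^2/(2\delta)$ violated triples.
\end{enumerate}
Then there is $\lambda\in\R$ such that the oscillation of $v'-\lambda v$ on $S$ is at most $3\abs\lambda\delta+2\gamma/\ell$. If $\gamma=0$, then $\lambda\ge0$.
\end{lemma}

\begin{proof}
For a pair $p=(s,\tilde s)$ write $v(p)=v(s)-v(\tilde s)$, and likewise for $v'$. Reversing a pair changes the signs. By (a) there is a pair $p_*$ with $v(p_*)\in[\ell/2,\ell]$. Put $\lambda=v'(p_*)/v(p_*)$. Let $E$ be the oscillation of $v'-\lambda v$, and take $p$ with $v'(p)-\lambda v(p)=-E$. Choose an integer $j$ with $2v(p)-jv(p_*)\in[0,v(p_*))$, and then, by (a), a pair $q$ with
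\[
\sigma\defeq 2v(p)-jv(p_*)+v(q)\in[\delta,3\delta].
\]
List the terms of this sum, in this order, as pairs $(s_i,\tilde s_i)$, $i\in[n]$. Here $n=\abs j+3\le 2/(5\ell)+4\le1/\ell$, and all partial sums have modulus at most $1/5$. Moreover,
\begin{equation}\label{eq:cal}
\sum_{i=1}^n\bigl[v'(s_i)-v'(\tilde s_i)\bigr]\le\lambda\sigma-2E+E=\lambda\sigma-E .
\end{equation}

Put $\tau=\sigma/(2n)$ and $\vartheta=\delta\ell/6$, so that $\tau\ge3\vartheta$. Define
\[
\varphi_1=0,\qquad\varphi_{i+1}=\varphi_i+v(s_i)-v(\tilde s_i)-2\tau,\qquad\psi_i=\tau-v(s_i)-\varphi_i .
\]
Then $\varphi_{n+1}=\varphi_1$, all these numbers lie in $[-1/2,1/2]$, and
\[
v(s_i)+\varphi_i+\psi_i=\tau,\qquad v(\tilde s_i)+\varphi_{i+1}+\psi_i=-\tau .
\]
Draw $w$ uniformly from the multiples of $\vartheta$ in $[0,1/4]$. Given $w$, draw $\alpha_i\in R_1$ and $\beta_i\in R_2$ independently and uniformly subject to
\[
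v(\alpha_i)\in\varphi_i+w+[0,\vartheta),\qquad v(\beta_i)\in\psi_i-w+[0,\vartheta),
\]
and set $\alpha_{n+1}=\alpha_1$. Then $v$ is positive on $(s_i,\alpha_i,\beta_i)$ and negative on $(\tilde s_i,\alpha_{i+1},\beta_i)$.

In each of these $2n$ triples, a given pair $(\alpha,\beta)$ can appear for at most one value of $w$. It therefore appears with probability at most $4\vartheta/m^2$. By (c), each triple is violated with probability at most $\ell/3$. As $2n\ell/3<1$, there is an outcome in which none is violated. Add the $n$ inequalities for the positive triples and subtract those for the negative ones. The ruler terms cancel, so the left side of \eqref{eq:cal} is at least $-2n\gamma$. Thus $0\le E\le\lambda\sigma+2\gamma/\ell$, which gives both claims.
\end{proof}

The second lemma passes from local estimates to an estimate on a block.

\begin{lemma}[Gluing]\label{lem:glue}
Given a block $B$ and an open cover of $X\times Y$, there are finitely many members $O_p$ of the cover and $\theta>0$ such that whp the following holds for all matrices $e$ and all $0\le\eps\le\theta$, $\gamma\ge0$, $0\le s\le\theta N^2$. If $e$ is $(\lambda_p,\abs{\lambda_p}\eps+\gamma,s)$-close on each $O_p$, then it is $(\lambda,C(\abs\lambda\eps+\gamma),Cs)$-close on $B$, where $\lambda$ is one of the $\lambda_p$.
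\end{lemma}

\begin{proof}
We first merge two fixed open sets $U\times V$ and $U'\times V$ with $U\cap U'\neq\emptyset$, on which $e$ is close with factors $\lambda,\lambda'$ and shifts $a\oplus b$, $a'\oplus b'$. For small $\theta$, \eqref{eq:scale} gives $\abs{\lambda-\lambda'}\le C(\abs\lambda\eps+\gamma)$. As $c$ is bounded, we may replace $\lambda'$ by $\lambda$. Whp at least $\kappa N$ rows lie in $U\cap U'$, so one of them, say $i$, has at most $Cs/N$ exceptional entries. In every other column $j$ in $V$,
\[
\abs{a_i+b_j-a_i'-b_j'}\le C(\abs\lambda\eps+\gamma).
\]
We can thus replace $b'$ by $b$ plus a constant, at the price of $Cs$ more exceptional entries. This proves the assertion for $(U\cup U')\times V$. The same argument applies with rows and columns exchanged.

Now enlarge the factors of $B$ to connected compact sets. Cover them by finitely many balls $U_l$ and $V_{l'}$, ordered so that each ball after the first meets an earlier one. By the Lebesgue number lemma we can arrange that each $U_l\times V_{l'}$ lies in a member of the cover. Merge over $l$ for each $l'$, and then over $l'$. The number of steps does not depend on $N$.
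\end{proof}

\subsection{Limits of Identifiability}\label{sec:lower}

We start with what the plans cannot reveal.

\begin{theorem}\label{thm:lower}
Assume \textup{(R)} and let $B$ be a block. Let $\cM$ consist of at most $K=K_N\ge1$ markets of size at most $k=k_N\le N$, chosen independently of the points. Then whp
\[
\err_B(\cM)\ge\kappa\min\Bigl\{1,\frac{N^2}{Kk^5\log^3(NK)}\Bigr\}.
\]
\end{theorem}

The \emph{gap} of a market is the difference between the costs of its second best and best assignments. A perturbation of one entry that is smaller than all relevant gaps cannot be detected. We bound the gap by the isolation argument of \cite{MVV,BV}, adapted to dependent entries. The bound also shows that almost surely all optimal assignments are unique.

\begin{lemma}\label{lem:gap}
For $0<\delta\le1/2$, a fixed market of size $k$ has gap at most $\delta$ with probability at most $Ck^3\delta\log(1/\delta)$.
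\end{lemma}

\begin{proof}
Let $G(x)=h(x,y_1)-h(x,y_2)$, and let $X^+$ be a compact neighborhood of $\overline X$ such that (R) holds on $X^+\times\overline Y$. This set is covered by finitely many boxes, on each of which two components of $\nabla_xh$ form a uniformly bi-Lipschitz function of two coordinates of $y$. Hence
\begin{equation}\label{eq:grad}
\Prob(\abs{\nabla G(x)}\le t)\le Ct^2\qquad\text{for all }x\in X^+ .
\end{equation}
For $t=2^l\sqrt\delta\le C$, $l\ge0$, tile $\R^d$ by cubes of side $\kappa t$. If a cube meets $\{x\in X:t\le\abs{\nabla G}<2t\}$, then on that cube $\abs{\nabla G}\le3t$, and one partial derivative of $G$ has modulus at least $t/(2\sqrt d)$. For any $u$, the set $\{\abs{G-u}\le\delta\}$ fills at most a fraction $C\delta/t^2$ of such a cube. Therefore
\[
\sup_u\vol\{x\in X:\abs{G(x)-u}\le\delta\}\le C\sum_t\delta t^{-2}\vol\{x\in X^+:\abs{\nabla G(x)}\le3t\},
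\]
where the term $t=\sqrt\delta$ also accounts for $\{\abs{\nabla G}<\sqrt\delta\}$. By \eqref{eq:grad}, the expectation of the right side is at most $C\delta\log(1/\delta)$.

Suppose the gap is at most $\delta$. The two best assignments send some row $i$ to different columns $j,j'$. Let $W_j$ be the optimal cost of the market with row $i$ and column $j$ removed. Then $\abs{h(x_i,y_j)-h(x_i,y_{j'})+W_j-W_{j'}}\le\delta$, and $W_j-W_{j'}$ does not depend on $x_i$. Condition on all other points, apply the preceding bound, and sum over $i,j,j'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At least half of the entries belong to at most $2Kk^2/N^2$ markets. Among them choose $\lceil\log N\rceil$ in distinct rows and columns. Whp one of these lies in $B$. Let $\delta=\min\{1/2,N^2/(Kk^5\log^3(NK))\}$. By Lemma~\ref{lem:gap}, whp all markets of $\cM$ containing a chosen entry have gap larger than $\delta$. Raising a chosen entry in $B$ by $\delta$ thus gives a consistent matrix $c'$.

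Suppose that $\norm{c'-\lambda c}_B\le\lambda\eps$ with $\eps\le\theta/2$. A cross difference from \eqref{eq:minor} that avoids the raised entry gives $\theta\abs{1-\lambda}\le\lambda\eps$. So $\lambda\le2$ and $\abs{1-\lambda}\le C\eps$. A cross difference that contains the entry now gives $\delta\le C\eps$.
\end{proof}

\begin{example}[Rank one]\label{ex:monge}
Let $d=d'=1$ and $\partial^2_{xy}h\ne0$, or let $h(x,y)=-x^\top Ay$ with $A$ of rank one. After sorting rows and columns, $c$ is almost surely a strict Monge matrix. All optimal assignments are then monotone, and every Monge matrix is consistent \cite{Hoffman}. One of these is $c'_{i,j}=-\mathbf 1\{i>i_0,\,j>j_0\}$, where $i_0,j_0$ are the median row and column of $B$. It has $\norm{c'}_B=1$, which forces $\lambda>0$ in \eqref{eq:err}. Its cross differences in the rows $i\le i_0$ vanish, while whp $c$ has one there of modulus at least $\kappa$. Hence $\err_B(\cM_N)\ge\kappa$.
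\end{example}

\subsection{Identifiability from Markets of Size Four}\label{sec:four}

In rank two the situation changes already for markets of size four. Say that a matrix $e$ \emph{$\gamma$-violates} a market if the $e$-cost of its $c$-optimal assignment exceeds the smallest $e$-cost by more than $\gamma$. For use in Section~\ref{sec:stat}, we allow some violations.

\begin{theorem}\label{thm:four}
Assume \textup{(R)}, and let $\delta=\delta_N\to0$ with $N\delta/\log N\to\infty$. For every block $B$ there are a block $B'\supset B$ and constants $C,\theta>0$ such that whp the following holds for all matrices $e$, all $\gamma\ge0$ and all $0\le\rho\le\theta\delta$. If $e$ $\gamma$-violates at most $\rho N^8$ markets of size four in $B'$, then for some $\lambda\in\R$ it is
\[
\bigl(\lambda,\ C(\abs\lambda\delta+\gamma),\ C\rho N^2/\delta\bigr)\text{-close on }B .
\]
If $\gamma=0$, then $\lambda\ge0$. In particular, whp $\err_B(\cM_4)\le C\delta$.
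\end{theorem}

The idea is to place four sources at the corners of a square and four targets at the midpoints of its sides. Only the clockwise and the counterclockwise assignments compete. Two of the targets serve as rulers.

\begin{proof}
By Lemma~\ref{lem:glue}, it suffices to prove closeness on a neighborhood of a given point $(\bar x_1,\bar y_1)\in X\times Y$. The block $B'$ is then chosen to contain the markets used for the finitely many neighborhoods selected by that lemma. Indices $t$ are taken modulo four.

\emph{The square.} By (R) we can restrict $h$ to two-dimensional planes through $\bar x_1$ and $\bar y_1$, with coordinates centered there, on which \eqref{eq:blowup} holds. Let $p_1=0,p_2,p_3,p_4$ be the corners of a unit square and $q_t=(p_t+p_{t+1})/2$. The matrix $-\langle p_s,q_t-q_1\rangle$ differs from $\abs{p_s-q_t}^2/2$ by a shift. It has exactly two optimal assignments: one pairs each target $t$ with source $t$, and the other pairs it with source $t+1$. For $h_r$ with $r$ small, all other assignments remain strictly worse than both, and a small displacement of the second target restores the tie.

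This yields points $\bar x_t\in X$ and $\bar y_t\in Y$, including the given ones, and functions
\[
g_t(x,x',y)=h(x',y)-h(x,y)-h(\bar x_{t+1},\bar y_t)+h(\bar x_t,\bar y_t)
\]
with $\nabla_yg_t(\bar x_t,\bar x_{t+1},\bar y_t)\ne0$. There are disjoint neighborhoods $U_t$ of the $\bar x_t$ and disjoint neighborhoods $V_t$ of the $\bar y_t$, relatively compact in $X$ and $Y$, with the following property. In any market with $x_{i_t}\in U_t$ and $y_{j_t}\in V_t$, one of the two cyclic assignments is optimal, and the difference of their costs is
\begin{equation}\label{eq:cycle4}
\sum_t\bigl(c_{i_{t+1},j_t}-c_{i_t,j_t}\bigr)=\sum_tg_t(x_{i_t},x_{i_{t+1}},y_{j_t}).
\end{equation}

Because the gradients are nonzero, for any choice of $V_t$ the law of $g_t(x,x',y_1)$ on the event $y_1\in V_t$ has density at least $\kappa$ near zero, uniformly for $x,x'$ close enough to $\bar x_t,\bar x_{t+1}$. Fix $V_2,V_3$ and $\omega>0$ so that this holds on $[-\omega,\omega]$ for $t=2,3$. Shrink the other neighborhoods until $\abs{g_1+g_4}\le\omega/20$. Fix $\ell\le1/10$ and shrink the $U_t$ again, so that the density bound holds on $[-2\ell\omega,2\ell\omega]$ for $t=1$. Apply Chernoff's inequality, with a union bound over pairs of rows and a grid of intervals. Whp, for all admissible pairs of rows and $t=1,2,3$, each subinterval of length $\omega\delta\ell/6$ of these ranges contains the $g_t$-values of at least $m=\kappa N\delta$ columns in $V_t$.

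\emph{Calibration.} Whp there are at least $\kappa N^4$ choices of $(i_2,i_3,i_4,j_4)$. Fix one that belongs to at most $C\rho N^4$ of the $\gamma$-violated markets of the above form. Take the entries $(i_1,j_1)$ in $U_1\times V_1$ as probes, with $v=(g_1+g_4)/\omega$. Take the columns $j_2$ and $j_3$ as rulers, with $v=g_2/\omega$ and $v=g_3/\omega$. Define $v'$ by grouping the terms on the left of \eqref{eq:cycle4} in the same way, with $e/\omega$ in place of $c$. A triple that is violated with tolerance $\gamma/\omega$ is a $\gamma$-violated market.

Call a probe bad if it belongs to more than $m^2/(2\delta)$ violated triples, and let $S$ be the set of the other probes. There are at most $C\rho N^2/\delta$ bad probes. Conditions (b) and (c) of Lemma~\ref{lem:cal} hold, and it remains to check (a).

Some row $i_1$ in $U_1$ has at most $C\rho N/\delta\le C\theta N$ bad probes. In this row $v$ equals $g_1/\omega$ plus a constant. Divide $[-2\ell,2\ell]$ into cells of length $\delta/2$, discarding a remainder. Each cell contains the values $g_1/\omega$ of at least $m$ probes of the row, so at most $C\theta/\delta$ cells contain no value from $S$. Given $u\in[0,\ell]$, at least $4\ell/\delta$ pairs of cells have as their offset the multiple of $\delta/2$ nearest to $u$. For small $\theta$, both cells of some such pair contain values from $S$. This proves (a).

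Lemma~\ref{lem:cal} now bounds the oscillation of $v'-\lambda v$ on $S$. As a function of $(i_1,j_1)$, this is $-(e-\lambda c)_{i_1,j_1}/\omega$ plus a shift. Hence $e$ is close on $U_1\times V_1$, with the bad probes as exceptional entries. The last claim of the theorem is the case $\rho=\gamma=0$.
\end{proof}

In the limit $N\to\infty$ we obtain exact identifiability.

\begin{corollary}\label{cor:cont}
Assume \textup{(R)} and let $h'$ be continuous on $X\times Y$. If every $h$-optimal assignment between four points of $X$ and four points of $Y$ is $h'$-optimal, then $h'(x,y)=\lambda h(x,y)+a(x)+b(y)$ for some $\lambda\ge0$ and functions $a,b$.
\end{corollary}

\begin{proof}
The matrix $c'_{i,j}=h'(x_i,y_j)$ violates no market of size four. For a block $B$, Theorem~\ref{thm:four} provides samples that become dense and satisfy \eqref{eq:minor} and $\norm{c'-\lambda_Nc}_B\le C\lambda_NN^{-1/2}$. The $\lambda_N$ are bounded because $h'$ is bounded on $B$. If $\lambda$ is a limit point, all cross differences of $h'-\lambda h$ vanish in the interior of $B$. This determines $\lambda$, and we let $B$ exhaust $X\times Y$.
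\end{proof}

\subsection{Identifiability from Markets of Any Size}\label{sec:large}

We now state the main result.

\begin{theorem}\label{thm:main}
Assume \textup{(ND)} and let $B$ be a block. There are $\kappa_1,\kappa_2>0$ such that for every sequence $k=k_N$ with $4\le k\le N$, whp
\[
\Bigl(\frac{k}{eN}\Bigr)^{\kappa_2k}\le\err_B(\cM_k)\le\Bigl(\frac{k}{eN}\Bigr)^{\kappa_1k}.
\]
In particular, if the plans for all marginals are observed, the error lies between $e^{-\kappa_2N}$ and $e^{-\kappa_1N}$.
\end{theorem}

For the upper bound we replace the square by a closed polygon with about $k$ edges. Near the midpoint of each edge there are about $N/k$ targets to choose from. The sums of their contributions form rulers with spacing $(k/N)^{\kappa k}$. The difficulty is to ensure that the two cyclic assignments remain the only competitors. When $k$ is of order $N$, the polygon must fill a region at the scale of the distance between sample points, and it must take longer steps where the sample has holes. In addition, all partial sums along the polygon must stay small compared with the squared local step length. We prepare the proof with four lemmas.

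\begin{lemma}[Local coordinates]\label{lem:chart}
Assume \textup{(ND)}. Let $(\bar x,\bar y)\in X\times Y$, let $p,q$ be interior points of a closed ball $\Omega\subset\R^d$, and let $\eta>0$. There are $r>0$, functions $a,b$, and $C^1$ embeddings $\Phi:\Omega\to X$, $\Psi:\Omega\to Y$ with $\Phi(p)=\bar x$, $\Psi(q)=\bar y$, such that $D(u,z)\defeq r^{-2}h(\Phi(u),\Psi(z))-a(u)-b(z)$ satisfies on $\Omega\times\Omega$
\begin{equation}\label{eq:D}
\abs*{D(u,z)-\tfrac12\abs{u-z}^2}\le\eta\abs{u-z}^2,\qquad\norm{\nabla_z\nabla_uD+\Id}\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
After affine changes of coordinates, $\bar x=\bar y=p=0$ and \eqref{eq:blowup} holds. Put $F(u,w)=h_r(u,w)+\abs{u-q}^2/2$. For small $r$, the contraction principle and the implicit function theorem solve $\nabla_uF(z,w)=0$ by a map $w(z)$, which tends to $z-q$ in $C^1(\Omega)$ as $r\to0$. Since $h_r(\cdot,0)=0$, we have $w(q)=0$. Take $\Phi(u)=ru$, $\Psi(z)=rw(z)$ and $D(u,z)=F(u,w(z))-F(z,w(z))$. Then $D$ and $\nabla_uD$ vanish at $u=z$, while $\nabla^2_uD\to\Id$ and $\nabla_z\nabla_uD\to-\Id$ uniformly. Taylor's formula gives \eqref{eq:D}.
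\end{proof}

Consider a closed polygon with vertices $p_1,\dots,p_L$, $L\ge3$, edge lengths $l_t=\abs{p_{t+1}-p_t}$ and midpoints $q_t=(p_t+p_{t+1})/2$, indexed modulo $L$. We call it \emph{$\chi$-separated} if for all $t$
\begin{equation}\label{eq:sep}
\chi\le l_{t+1}/l_t\le1/\chi,\qquad\abs{p_s-q_t}\ge l_t/2+\chi(l_s+l_t)\quad\text{for }s\notin\{t,t+1\}.
\end{equation}
The open balls of radius $\chi l_t/2$ around the $q_t$ are then disjoint, because the two vertices nearest to any point of the $t$-th ball are $p_t$ and $p_{t+1}$.

\begin{lemma}[Only two assignments compete]\label{lem:cycle}
For $0<\chi<1$ there is $\eta_0\in(0,\chi/3)$ with the following property. Let the polygon be $\chi$-separated, let $D$ satisfy \eqref{eq:D} with $\eta\le\eta_0$, and let $u_t,z_t\in\Omega$ be within $\eta_0l_t$ of $p_t,q_t$, respectively. Put
\[
g_t=D(u_{t+1},z_t)-D(u_t,z_t),\qquad f_t=\sum_{s<t}g_s\quad(1\le t\le L+1),
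\]
and suppose that $\abs{f_t}\le\eta_0l_t^2$ for $t\le L$. Then the $u_t$ are distinct, and so are the $z_t$. The assignment $u_t\mapsto z_t$ is $D$-optimal if $f_{L+1}\ge0$, and the assignment $u_{t+1}\mapsto z_t$ is $D$-optimal if $f_{L+1}\le0$.
\end{lemma}

\begin{proof}
Write $H_{s,t}=D(u_s,z_t)-f_s$ for $s,t\in[L]$. Implied constants depend only on $\chi$. If $s\notin\{t,t+1\}$, then $l_s+l_t\le\abs{p_s-q_t}/\chi$, so
\[
H_{s,t}\ge(1-O(\eta_0))\tfrac12\abs{p_s-q_t}^2\ge(1-O(\eta_0))(1+2\chi)^2l_t^2/8 .
\]
If $s\in\{t,t+1\}$, then $H_{s,t}\le(1+O(\eta_0))l_t^2/8$. For small $\eta_0$, the minimum of column $t$ of $H$ is therefore attained in row $t$ or $t+1$. We have $H_{t+1,t}=H_{t,t}$ for $t<L$, and $H_{1,L}-H_{L,L}=f_{L+1}$. The stated assignment thus uses a minimal entry of every column of $H$, and $H$ differs from the cost by a shift. Distinctness follows from \eqref{eq:sep}.
\end{proof}

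A \emph{triadic cube of level $j$} is a closed cube of the grid $3^{-j}\mathbb Z^d$. A finite partition of $[0,1]^d$ into triadic cubes is \emph{admissible} if the levels of touching cubes differ by at most one and all cubes touching the boundary have level two. Such balanced partitions are standard in mesh generation \cite{BEG}. For a cube $Q$ of side $s$ in an admissible partition, the cubes touching $Q$ cover the $s/3$-neighborhood of $Q$ in $[0,1]^d$.

\begin{lemma}[The polygon]\label{lem:polygon}
For $d\ge2$ there are $\chi,C_1>0$ such that every admissible partition $\cP$ admits a $\chi$-separated polygon in $[-1,2]^d$ with at most $C_1\abs\cP$ edges and the following properties. Each cube of $\cP$ contains at least three edges, and the edges contained in a cube of side $s$ have length between $\chi s$ and $s$. All other edges have length at least $\chi$. The last $41$ edges lie outside $[0,1]^d$ and do not depend on $\cP$.
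\end{lemma}

\begin{proof}
We use the order of the Peano curve \cite{Sagan}. The unit cube is entered at $0$ and left at the opposite corner. Its $3^d$ children, indexed by $\iota\in\{0,1,2\}^d$, are visited in back-and-forth lexicographic order. Each is crossed between opposite corners, backwards in coordinate $i$ exactly when $\sum_{l\ne i}\iota_l$ is odd. Consecutive children share a facet, and the exit corner of one is the entry corner of the next. Repeating this with reflected copies orders $\cP$. Consecutive cubes of $\cP$ then meet in a full facet of the smaller one, and this facet contains their common exit and entry corner.

Join the center of each cube to the centers of the facets that it shares with its predecessor and successor. The first and last cubes are $[0,1/9]^d$ and $[8/9,1]^d$. Close the curve by a fixed simple axis-parallel arc. It leaves the center of the last cube in the direction of the first coordinate axis, continues along the boundary of $[-1,2]^d$, and reaches the center of the first cube moving in that same direction. This is possible because $d\ge2$.

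The closed curve is simple, and adjacent segments have comparable lengths. They meet at angles of at least $\pi/2$. Indeed, at the center of a cube the two segments point into opposite closed orthants, namely those of the entry and exit corners. At the center of a facet, one segment is normal to the facet and the other lies on its opposite side.

Non-adjacent segments $\sigma,\sigma'$ have distance at least $\chi_0(\abs\sigma+\abs{\sigma'})$, where $\chi_0>0$ depends only on $d$. For segments in touching cubes, this holds because there are finitely many configurations up to similarity. Cubes that do not touch are separated by at least a third of the larger side. The parts of the closing arc inside $[0,1]^d$ are covered by the same argument, and the rest of the curve in $[0,1]^d$ keeps a fixed distance from the boundary.

Divide every segment into $J\ge41$ equal edges, with $J$ large in terms of $d$. The second condition in \eqref{eq:sep} then holds when $p_s$ and $q_t$ lie on non-adjacent segments. If they lie on the same segment, then $\abs{p_s-q_t}\ge3l_t/2$. If they lie on adjacent ones, the angle bound gives $\abs{p_s-q_t}^2\ge l_t^2/4+\kappa l_t^2$. In both of these cases $l_s\le Cl_t$. So \eqref{eq:sep} holds for small $\chi$. Number the edges so that the last $41$ lie on a segment in the boundary of $[-1,2]^d$.
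\end{proof}

The last lemma is a variant of Lueker's theorem on random subset sums \cite{Lueker}. It follows his method of tracking the measure of the reachable set. We need many choices per step and control of the partial sums.

\begin{lemma}[Rulers]\label{lem:ruler}
Let $\Xi_1,\dots,\Xi_q$ be independent Poisson processes with intensity at least $m\ge20^4$ on $[-2,2]$, and put $\eps=m^{-q/12}$. With probability at least $1-2\eps$, every point of $[-1,1]$ is within $2\eps$ of a sum $\xi_1+\dots+\xi_q$, with $\xi_t\in\Xi_t\cup\{0\}$, whose partial sums all lie in $[-2,2]$.
\end{lemma}

\begin{proof}
Let $A_0=[-\eps,\eps]$ and $A_t=(A_{t-1}+(\Xi_t\cup\{0\}))\cap[-1,1]$. Put $Z_t=(2-\abs{A_t})/\abs{A_t}$. We claim that $\E[Z_t\mid A_{t-1}]\le20m^{-1/2}Z_{t-1}$. Write $A=A_{t-1}$ and $v=\abs A$.

A point $z\in[-1,1]$ lies outside $A+\Xi_t$ exactly when $\Xi_t$ misses $z-A\subset[-2,2]$. This has probability at most $e^{-mv}$. If $v>m^{-1/2}$, it follows that $\E[Z_t\mid A]\le e^{-\sqrt m}Z_{t-1}$.

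If $v\le m^{-1/2}$, thin $\Xi_t$ to a process $\Xi'$ of constant intensity $m'=\min\{m,1/v\}\ge\sqrt m$ on $[-2,2]$. Let $W=\abs{(A+\Xi')\cap[-1,1]}$. Its conditional mean is $2(1-e^{-m'v})\ge m'v$. The events that $z$ and $z'$ are covered have covariance at most $m'\abs{(z-A)\cap(z'-A)}$, so the variance of $W$ is at most $2m'v^2$. By Chebyshev's inequality, $W<m'v/2$ with probability at most $8/m'$. Since $\abs{A_t}\ge\max\{v,W\}$ and $Z_{t-1}\ge1/v$,
\[
\E[Z_t\mid A]\le\frac4{m'v}+\frac8{m'}\cdot\frac2v\le20m^{-1/2}Z_{t-1}.
\]

As $20m^{-1/2}\le m^{-1/4}$ and $Z_0\le1/\eps$, we get $\E(2-\abs{A_q})\le2\E Z_q\le2\eps^2$. With probability at least $1-2\eps$ we thus have $2-\abs{A_q}<\eps$, and then every point of $[-1,1]$ is within $\eps$ of $A_q$. Every point of $A_q$ is within $\eps$ of a sum whose partial sums lie in $[-1-\eps,1+\eps]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
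The lower bound is Theorem~\ref{thm:lower} with $K=\abs{\cM_k}\le(eN/k)^{2k}$. For $k$ below any fixed constant, the upper bound follows from Theorem~\ref{thm:four} with $\delta=N^{-1/2}$. We may therefore assume $k\ge C_13^{3d}$.

Since $k\log(eN/k)\to\infty$, constant factors can be absorbed in $\kappa_1$. By Lemma~\ref{lem:glue}, it suffices to show that each $(\bar x,\bar y)\in X\times Y$ has a fixed neighborhood on which, whp,
\begin{equation}\label{eq:goal}
\text{every $c'\in\cC(\cM_k)$ is $\bigl(\lambda,\,C\lambda(k/(eN))^{\kappa k},\,0\bigr)$-close for some $\lambda\ge0$.}
\end{equation}

\emph{Step 1: constants and coordinates.} Take $\chi$ from Lemma~\ref{lem:polygon} and $\eta_0$ from Lemma~\ref{lem:cycle}. Fix, in this order, $\omega>0$ small, $\eta>0$ much smaller than $\omega$, and a large integer $M$. They depend only on $d$, as do the constants in the $O(\cdot)$ terms below. Apply Lemma~\ref{lem:chart} to a ball $\Omega\supset[-2,3]^d$, with $p$ and $q$ the initial vertex and the midpoint of the last edge in Lemma~\ref{lem:polygon}. We identify sample points with their coordinates in $\Omega$. The costs $c$ and $D$ have the same optimal assignments.

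Take independent Poisson variables $N_1,N_2,N_3$ of mean $N/3$. Consider the first $N_1$ points $x_i$, the first $N_2$ points $y_j$, and the next $N_3$ points $y_j$, extending the samples if necessary. Whp no extension is needed. Thinning gives three independent Poisson processes of constant intensity $\kappa N$ on $\Omega$. We call their points \emph{sources}, \emph{targets} and \emph{spare targets}.

Let $m_0$ be a large constant, and let $n$ be the largest integer such that
\[
C_13^{nd}\le k\qquad\text{and}\qquad m\defeq N3^{-nd}\ge m_0 .
\]
For large $N$ we have $n\ge3$, $3^{nd}\ge\kappa k$ and $m\ge N/k$.

\emph{Step 2: a partition adapted to the sample.} Call a triadic cube \emph{full} if each of its $M^d$ equal subcubes contains a source and a target. Declare the cubes of level two in $[0,1]^d$ to be \emph{present}; whp they are full. For $j=2,\dots,n-1$, split a present cube of level $j$ if all its $3^d-1$ neighbors in the grid are present and all its children are full. Its children then become present. The unsplit present cubes form an admissible partition $\cP$ into at most $3^{nd}$ full cubes.

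We claim that whp $\cP$ has at least $3^{(n-1)d}/2$ cubes of level $n$. Use the maximum norm. Let $\xi\in[1/3,2/3]^d$ be a point such that, for $3\le j\le n$, all cubes of level $j$ within distance $5\cdot3^{-j}$ of $\xi$ are full. Then all cubes of level $j$ within distance $2\cdot3^{-j}$ of $\xi$ are present. This is clear for $j=2$. If a cube of level $j+1$ is within $2\cdot3^{-j-1}$ of $\xi$, then its parent and the neighbors of its parent are within $2\cdot3^{-j}$, and its siblings are within $5\cdot3^{-j-1}$. So the parent is split, which completes the induction.

The part of $[1/3,2/3]^d$ not covered by present cubes of level $n$ thus has volume at most
\[
Z\defeq11^d\sum_{j=3}^n3^{-jd}F_j ,
\]
where $F_j$ is the number of cubes of level $j$ in $[0,1]^d$ that are not full. This is a binomial variable with $3^{jd}$ trials and success probability at most $C\exp(-\kappa N3^{-jd})$. Hence $\E Z\le Ce^{-\kappa m}\le3^{-d}/4$ for large $m_0$. Each term of $Z$ has variance at most $C3^{-jd}\exp(-\kappa N3^{-jd})\le C/N$, so the standard deviation of $Z$ is at most $CN^{-1/2}\log N$. Whp $Z\le3^{-d}/2$, and the claim follows.

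Take the polygon of Lemma~\ref{lem:polygon} for $\cP$. It has $L\le k$ edges, all of length at least $\chi3^{-n}$. Whp,
\begin{equation}\label{eq:dense}
\text{every point within $\eta_0l_t$ of edge $t$ is within $\eta l_t$ of a source and of a target.}
\end{equation}
For $l_t\ge\chi/9$ this holds because the processes become dense in $\Omega$. A shorter edge lies in a cube that does not touch the boundary. Its $\eta_0l_t$-neighborhood is covered by full cubes of side at most $3l_t/\chi$, which suffices for large $M$.

\emph{Step 3: a base market.} Choose sources $u_t$ within $\eta l_t$ of $p_t$, and let $g_t(z)=D(u_{t+1},z)-D(u_t,z)$. By \eqref{eq:D},
\begin{equation}\label{eq:g}
g_t(q_t)=O(\eta l_t^2),\qquad\nabla g_t=p_t-p_{t+1}+O(\eta l_t)\quad\text{on }\Omega .
\end{equation}
We choose targets $z_1,\dots,z_L$ one after another, so that the partial sums $f_t=\sum_{s<t}g_s(z_s)$ satisfy
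\begin{equation}\label{eq:base}
\abs{z_t-q_t}=O(\eta l_t),\qquad\abs{f_{t+1}}\le2\eta l_t^2 .
\end{equation}
Given $\abs{f_t}\le2\eta l_t^2/\chi^2$, by \eqref{eq:g} there is a point $z$ within $O(\eta l_t)$ of $q_t$ with $g_t(z)=-f_t$. By \eqref{eq:dense} there is a target $z_t$ within $\eta l_t$ of $z$. Since $\abs{\nabla g_t}\le2l_t$, it satisfies \eqref{eq:base}.

\emph{Step 4: three rulers.} So far we have not used the spare targets, and we condition on everything chosen. Let $V_t$ be the ball of radius $\eta_0l_t$ around $q_t$. These balls are disjoint. Integrating along lines parallel to edge $t$ and using \eqref{eq:g}, we see that $g_t$ maps Lebesgue measure on $V_t$ to a measure with density at least $\kappa l_t^{d-2}$ on $[-\eta_0l_t^2/4,\eta_0l_t^2/4]$.

Give each of three rulers its own set of edges. It receives $q'=\lceil3^{(n-1)d}/2\rceil$ \emph{fine} edges in cubes of level $n$, and $13$ \emph{coarse} edges among $L-40,\dots,L-2$. As $z$ ranges over the spare targets in $V_t$, the numbers
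\[
\frac{g_t(z)-g_t(z_t)}{\omega9^{-n}}\quad(t\text{ fine}),\qquad\frac{g_t(z)-g_t(z_t)}{\omega}\quad(t\text{ coarse})
\]
form independent Poisson processes. Since $\omega$ and $\eta$ are small, their intensities on $[-2,2]$ are at least $\kappa'm$ and $\kappa'N$, respectively. The constant $\kappa'$ does not depend on $m_0$, so we may assume $\kappa'm\ge\sqrt m\ge20^4$. Put
\[
\eps=m^{-q'/24}\le(k/(eN))^{\kappa k},
\]
which tends to zero.

A \emph{setting} of a ruler replaces some of its targets $z_t$ by spare targets in $V_t$. We require the partial sums of the above normalized increments to lie in $[-2,2]$, both along its fine edges and along its coarse edges. The \emph{value} of a setting is the resulting change of $f_{L+1}/\omega$. Apply Lemma~\ref{lem:ruler} to the six groups of edges. Whp the coarse edges of a ruler approximate any number in $[-1,1]$ within $2(\kappa'N)^{-13/12}\le1/N\le9^{-n}$. Its fine edges then approximate the remainder within $2\eps9^{-n}$. So every point of $[-1,1]$ is within $2\eps$ of a value of each ruler.

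\emph{Step 5: calibration.} Let $O$ be the set of pairs $(u,z)$ with $\abs{u-p_L}<\eta l_L$ and $\abs{z-q_L}<\eta l_L$. It corresponds to a fixed neighborhood of $(\bar x,\bar y)$. Replace $(u_L,z_L)$ by the points of an arbitrary entry in $O$, and put the three rulers in arbitrary settings.

The fine edges change each partial sum by at most $6\omega9^{-n}$. The coarse edges and the new entry change partial sums by $O(\omega)$, and they do so only for $t>L-40$, where $l_t\ge\chi$. Together with \eqref{eq:base}, this shows that Lemma~\ref{lem:cycle} applies to the resulting market, which belongs to $\cM_k$. Let $i_t,j_t$ be its rows and columns, and for any matrix $e$ put
\[
\Sigma(e)=\frac1{r^2\omega}\sum_{t=1}^L\bigl(e_{i_{t+1},j_t}-e_{i_t,j_t}\bigr).
\]
Then $\Sigma(c)=f_{L+1}/\omega$. For every consistent $c'$, Lemma~\ref{lem:cycle} shows that $\Sigma(c)>0$ implies $\Sigma(c')\ge0$, and that $\Sigma(c)<0$ implies $\Sigma(c')\le0$.

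Let $R_1,R_2$ be the sets of settings of the first two rulers. Let $S$ consist of the pairs formed by an entry in $O$ and a setting of the third ruler with value in $[-1/40,1/40]$. On $S$, let $v$ be $\Sigma(c)$ with the first two rulers in their base position. On $R_1$ and $R_2$, let $v$ be the value. Define $v'$ in the same way from $c'$. The rulers use disjoint sets of edges, none of which is incident to $p_L$. Hence $v(T)=\Sigma(c)$ and $v'(T)=\Sigma(c')$ for each triple $T$, and no triple is violated with $\gamma=0$.

By \eqref{eq:D} and \eqref{eq:base}, $\abs v\le1/40+O(\eta/\omega)\le1/20$ on $S$. Take $\ell=1/40$ and $\delta=1000\eps$ in Lemma~\ref{lem:cal}. The third ruler gives (a), and the first two give (b) with at least one setting per interval. So for some $\lambda\ge0$ the oscillation of $v'-\lambda v$ on $S$ is at most $3\lambda\delta$. Keep the third ruler in its base position. As a function of the entry $(i,j)$ in $O$, the quantity $v'-\lambda v$ is then $-(c'-\lambda c)_{i,j}/(r^2\omega)$ plus a shift. This proves \eqref{eq:goal}.
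\end{proof}

\begin{remark}[Polynomially many plans suffice]\label{rem:few}
Suppose that $\err_B(\cM)<\eps$ with $\eps$ small. Fix $\Lambda_0$ in $B$ as in \eqref{eq:minor} and put $\lambda(c')=\Lambda_0(c')/\Lambda_0(c)$. For the at most $N^2$ cross differences $\Lambda$ through a fixed entry of $B$, the linear inequalities $\pm\Lambda(c'-\lambda(c')c)\le C\eps\lambda(c')$ hold on $\cC(\cM)$. By Farkas' lemma and Carath\'eodory's theorem, each follows from at most $N^2$ of the inequalities defining the cone. Thus some $2N^4$ plans already give the error $e^{-\Omega(N)}$ of Theorem~\ref{thm:main}. Their choice must depend on $c$, by Theorem~\ref{thm:lower}. We do not know whether an adaptive observer can reach this accuracy with polynomially many markets.
\end{remark}

\section{Statistical Application: Estimation from Random Markets}\label{sec:stat}

Suppose now that the markets are not chosen by the observer. We draw $K$ markets of size four uniformly at random, independently of each other and of the points, and see their optimal assignments. Let $\hat c$ be any solution of the linear system
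\begin{equation}\label{eq:LP}
\sum_{i\in I}\hat c_{i,\sigma'(i)}\ge1+\sum_{i\in I}\hat c_{i,\sigma(i)},
\end{equation}
where $\sigma:I\to J$ runs over the observed assignments and $\sigma'\ne\sigma$ runs over the other bijections $I\to J$. Almost surely a large multiple of $c$ is a solution.

\begin{theorem}\label{thm:random}
Assume \textup{(R)}, let $B$ be a block, and let $\cM$ consist of $K=\lceil N^{2+\zeta}\rceil$ random markets of size four, where $0<\zeta\le1$. For every $\beta>0$, whp
\[
\frac{\kappa}{\log^3N}\cdot\frac{N^2}K\le\err_B(\cM)\le N^\beta\cdot\frac{N^2}K .
\]
Moreover, whp every solution of \eqref{eq:LP} satisfies $\norm{\hat c/\lambda-c}_B\le N^{2+\beta}/K$ for some $\lambda>0$.
\end{theorem}

A counting bound of Occam type \cite{BEHW} shows that a consistent matrix violates few of the unobserved markets. By Theorem~\ref{thm:four}, it is then accurate outside a small set of entries. Up to a small error it therefore belongs to a family with far fewer parameters, for which the counting bound is stronger. Repeating this a bounded number of times removes all exceptional entries.

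\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound we may assume $\beta<\zeta$. Put $\beta'=\beta/3$ and $\delta=N^{2+2\beta'}/K$, which meets the conditions of Theorem~\ref{thm:four}. Let $n=\lceil2/\beta'\rceil$. Define blocks $B_0=B$ and $B_{l+1}=B_l'$ for $0\le l\le n$ by that theorem.

Condition on the points. For an integer $1\le s\le N^2$, consider all pairs $(e,\gamma)$ such that $\gamma\ge0$ and $e$ differs from a multiple of $c$ in at most $s$ entries. Once these entries are specified, the set of $\gamma$-violated markets of size four is determined by the signs of at most $N^8$ linear forms in $s+2$ variables. There are at most $(2N^8+1)^{s+2}$ sign patterns, so at most $N^{Cs}$ sets arise in all. The sample misses a given set of more than $\rho N^8$ markets with probability at most $e^{-\rho K}$. By a union bound, whp the following holds for all $s$, all such pairs and all $l\le n+1$:
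\begin{equation}\label{eq:occam}
\begin{gathered}
\text{if $e$ $\gamma$-violates no observed market in $B_l$, then it $\gamma$-violates}\\
\text{at most $\rho_sN^8$ markets of size four in $B_l$, where $\rho_s=Cs\log N/K$.}
\end{gathered}
\end{equation}
For large $N$ we have $\rho_s\le\theta\delta$, and the number $C\rho_sN^2/\delta$ of exceptional entries in Theorem~\ref{thm:four} is at most $sN^{-\beta'}$.

Let $c'$ be consistent. Apply \eqref{eq:occam} and Theorem~\ref{thm:four} with $s=N^2$ and $\gamma=0$. They give $\lambda\ge0$ such that $c'$ is $(\lambda,C\lambda\delta,N^{2-\beta'})$-close on $B_n$.

Suppose that $c'$ is $(\lambda,C\lambda\delta,s)$-close on $B_{l+1}$ with shift $a\oplus b$, for an integer $1\le s\le N^{2-\beta'}$. Let $e$ equal $c'-a\oplus b$ on the exceptional entries and $\lambda c$ elsewhere. Then $e$ is within $C\lambda\delta$ of $c'-a\oplus b$ on all of $B_{l+1}$. With $\gamma=8C\lambda\delta$, it therefore $\gamma$-violates no observed market in $B_{l+1}$. By \eqref{eq:occam} and Theorem~\ref{thm:four}, $e$ is
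\[
\bigl(\tilde\lambda,\ C'(\abs{\tilde\lambda}+\lambda)\delta,\ sN^{-\beta'}\bigr)\text{-close on }B_l
\]
for some $\tilde\lambda$. It is also $(\lambda,0,s)$-close there, so \eqref{eq:scale} gives $\abs{\tilde\lambda-\lambda}\le C''\lambda\delta$. Hence $c'$ is $(\lambda,C'''\lambda\delta,sN^{-\beta'})$-close on $B_l$.

Since $N^{2-(n+1)\beta'}<1$, no exceptional entry is left after at most $n$ such steps. Thus $\norm{c'-\lambda c}_B\le C\lambda\delta\le\lambda N^{2+\beta}/K$.

Finally, whp some observed market lies in $B$. A solution of \eqref{eq:LP} is then consistent and is not a shift on $B$, so its factor $\lambda$ is positive.
\end{proof}

\begin{remark}[Computational complexity]
The system \eqref{eq:LP} has $N^2$ unknowns and at most $23K$ constraints with coefficients in $\{0,\pm1\}$, so it can be solved in polynomial time. It uses neither the points, nor their dimension, nor the block $B$. Theorem~\ref{thm:random} gives uniform consistency on $B$ from $N^{2+\zeta}$ observations for any $\zeta>0$. With $o(N^2)$ observations, whp some entry in $B$ belongs to no market and is completely unconstrained.
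\end{remark}

\begin{remark}[Bilinear costs]
For the affinity models $h(x,y)=-x^\top Ay$ of \cite{DGS,PPT} with $A\ne0$, Theorem~\ref{thm:random} and Example~\ref{ex:monge} give a dichotomy. If $A$ has rank at least two, random markets of size four identify the cost on every block asymptotically, among all matrices and up to scale and shifts. If $A$ has rank one, all plans together fail to do so.
\end{remark}

\end{document}
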